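# EXPONENTIAL TAILS, NEGATIVE DRIFT, AND A FINITE STABILITY TEST FOR MARKOVIAN QUEUEING NETWORKS UNDER BUFFER PRIORITY POLICIES

Claude

*Autonomous unpublished manuscript*

## Abstract

We study open multiclass networks with Poisson arrivals, exponential services and Markovian routing, operated under a pre-emptive buffer priority policy. For every such network, an exponential performance bound is equivalent to strong stability. If the steady-state number of parts has an exponential moment, then there is a Lipschitz Lyapunov function with negative drift. The network is then geometrically ergodic from every initial state, and remains so under all small perturbations of its rates and policy.

This form of stability can always be verified on a finite set of states. Let $\beta_N$ be the probability that a busy period reaches $N$ parts. There are computable constants $c>0$ and $N_0$, depending only on the number of buffers and the smallest normalized rate, such that the network has these properties if and only if $\beta_N<\exp(-N^{1-c})$ for a single $N\ge N_0$.

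We thereby obtain sequences of finite linear programs that certify every geometrically ergodic network in this class, and no other. The test is one-sided, and its constants are not of practical size.

## 1 Introduction

A buffer priority policy can make a network unstable even though every machine has spare capacity; see Lu and Kumar [1] and Rybko and Stolyar [2]. The linear programs for performance in [3, 4] assume stability, while those in [5] try to prove it by constructing a Lyapunov function.

Kumar and Meyn [6] showed that these two kinds of program are dual. For the class of all non-idling policies, they deduced a geometrically converging exponential moment from a finite performance bound. For an individual buffer priority policy they could not make this deduction. Their theory also leaves room for a network that is stable but fragile, with no Lipschitz Lyapunov function. We take up the question behind their program: for a given priority policy, what information on performance is *equivalent* to strong stability, and can a finite computation always supply it?

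Fluid models [7, 8] and piecewise linear Lyapunov functions [9, 10] give sufficient conditions for stability, but a stable network can have an unstable fluid model [11]. Exact criteria are known for two-station fluid networks under all non-idling policies [12], and for random walks in low dimensions [13]. Stability is undecidable for constrained random walks [14], and for deterministic priority networks in which some buffers are finite [15].

Our results hold for every Markovian network under a pre-emptive buffer priority policy, as defined in Section 2.

- (i) An exponential moment in steady state implies geometric ergodicity (Theorem 7). The reverse implication is Proposition 2.1 of Gamarnik and Meyn [16].
- (ii) Either property is equivalent to the existence of a Lipschitz function with negative drift at every nonzero state, including states that cannot be reached from the origin (Theorem 7). The sufficient condition behind Theorem 7 of [6] is therefore necessary.
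- (iii) These properties hold if and only if $\beta_N<\exp(-N^{1-c})$ for one $N\ge N_0$. In particular, a finite steady-state mean of $\exp(|x|^{1-c})$ already forces an exponential moment (Theorem 7).
- (iv) They hold if and only if a drift LP on a finite set of states has a small enough value. For rational rates, there is an algorithm that halts exactly on these networks, and then computes the mean number of parts to any prescribed accuracy (Theorem 8). Such approximation was known to be possible when a Lyapunov function is supplied; see [17].
- (v) A network with an exponential moment is robust to small perturbations, its fluid limits drain in finite time, and every quadratic form with negative drift is copositive (Theorem 9).

To our knowledge, (iii) and (iv) are the first finite tests that are complete for this class of networks.

Statement (i) is false for general walks on the orthant whose transitions depend only on which coordinates vanish. Consider a walk that loads $n$ units with probability $2^{-n}$, and then shuttles them between two coordinates, discarding one per round trip. Further zero-one coordinates record the phase. Its stationary tail is exponential, but a cycle lasts about $n^2$ steps, so it is not geometrically ergodic.

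The proof shows that if a large population can persist with a probability that is not exponentially small, then it can also be built up from the empty state with such a probability. We cannot use the large deviation theory of [18, 19], whose communication condition fails for priority networks in general. Section 3 uses infimal convolution instead, in the manner of viscosity solution theory. Section 5 is inspired by Burago's halving of paths in periodic metrics [20], and by Alexander's bounds for subadditive functions [21]. The counting in Section 6 follows the idea of Kesten's pattern insertion for self-avoiding walks [22].

## 2 The Network and Its Overflow Probability

There are $L$ buffers of unlimited capacity, each served by one machine. The outside world has the label $0$. Parts arrive to buffer $j$ in a Poisson stream of rate $r_{0j}\geq 0$. Service at buffer $i$ is exponential with rate $\mu_i$, after which the part goes to $j\in\{0,\dots,L\}$ with probability $p_{ij}$. All these primitives are independent. We may take $p_{ii}=0$ by adjusting $\mu_i$. Put $r_{ij}=\mu_ip_{ij}$ for $i\ge1$, and $p_{0j}=r_{0j}/\sum_k r_{0k}$.

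A pair $(i,j)$ with $r_{ij}>0$ is a *move*. It changes the state $x\in Z_+^L$ by $e_j-e_i$, where $e_0=0$. We assume that the graph of moves on $\{0,\dots,L\}$ is strongly connected, i.e., every buffer is used and every part can leave. Re-entrant lines are a special case. No load condition is assumed.

Each machine ranks its buffers and pre-emptively serves the nonempty one of highest rank, which we call *active*. The label $0$ is always active. A move $(i,j)$ is *enabled* if $i$ is active.

Scale time so that $\sum r_{ij}=1$, and let $p$ be the smallest rate of a move. Let $\Lambda(x)\in[p,1]$ be the total rate of the moves enabled at $x$. We work mostly with the jump chain $\{X_t\}$. Its kernel $P$ gives an enabled move the probability $r_{ij}/\Lambda(x)\ge p$. This probability depends on $x$ only through its *support*, the set of nonempty buffers. The generator is $\mathcal A=\Lambda(P-I)$, and the uniformized chain has kernel $\bar P=I+\mathcal A$. The invariant probability of $\bar P$, if there is one, is denoted by $\pi$.

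We write $|x|$ for the $\ell_1$-norm, and apply $\lfloor\cdot\rfloor$ to vectors componentwise. The *overflow probability* is

$$\beta_N:=\mathbb P_0\{\,|X_t|\text{ reaches }N\text{ before }X_t\text{ returns to }0\,\}.$$

Throughout, $K$ denotes a computable constant depending only on $L$ and $p$, which may change from line to line. A number is *small* if it is less than $1/K$ for a suitable such $K$.

## 3 From a Drift Inequality to a Lipschitz One

Let $d_i$ be the least number of moves from $i$ to $0$, and let $g_i$ be the mean number of services remaining for a part in buffer $i$. Put $d_0=g_0=0$. For $i\geq1$ we have $1\le d_i\le L$ and $1\le g_i\le K$. At any $x\ne0$ some enabled move decreases $\sum d_ix_i$, so the origin can be reached in at most $L|x|$ moves.

Since $\sum_jp_{ij}(g_j-g_i)=-1$, we can fix $\theta=1/K\le1$ with

$$\sum_jp_{ij}e^{\theta(g_j-g_i)}\le1-\theta/2\qquad\text{for }1\le i\le L.\tag{1}$$

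Define

$$D(z):=\theta\sum_{i=1}^L(g_iz_i^++d_iz_i^-),\qquad C_0:=\theta\max_i\max(g_i,d_i).$$

Then $D$ is subadditive, and $\theta|z|\le D(z)\le C_0|z|$.

**Theorem 1** *Let $V:Z_+^L\to[1,\infty)$ satisfy $V(0)=1$, $PV(0)\le B$, and $PV(x)\le e^{-\gamma}V(x)$ for $x\neq0$, where $0\le\gamma\le1$. Put $h=\log(B/p)$, $\kappa=p\theta/(2h+2)$, and*

$$W(x):=\min_{y\in Z_+^L}\{\kappa\log V(y)+D(x-y)\}.\tag{2}$$

*Then $W\ge0$, $W(0)=0$, $W$ has Lipschitz constant $C_0$, and $Pe^W(x)\le e^{-\kappa\gamma}e^{W(x)}$ for $x\ne0$.*

**Proof.** Only the last assertion needs an argument. Since $PV\le BV$ everywhere, an enabled move increases $\log V$ by at most $h$. Fix $x\ne0$ and a minimizer $y$ in (2).

Every buffer $i$ active at $y$ has $x_i\ge y_i$. Otherwise, apply to $y$ a move $(i,j)$ with $d_j=d_i-1$. This lowers $D(x-y)$ by at least $\theta$, and raises $\kappa\log V(y)$ by at most $\kappa h<\theta$, contradicting minimality.

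It follows that a machine idle at $x$ is idle at $y$. It also follows that a buffer $i$ which is active at $x$ and has $x_i\le y_i$ is active at $y$. Indeed, $y_i>0$, so the buffer active at $y$ on that machine ranks at least as high as $i$. It is nonempty at $x$, so it equals $i$.

Suppose first that every buffer active at $x$ has $x_i\le y_i$. Then the same moves are enabled at $x$ and $y$, and $y\ne0$. Applying each move to both states, and using Jensen's inequality,

$$Pe^W(x)\le e^{D(x-y)}(PV(y))^\kappa\le e^{-\kappa\gamma}e^{W(x)}.$$

Otherwise, let $s\ge p$ be the probability at $x$ of a move out of a buffer with $x_i>y_i$. For such a move $(i,j)$, keep $y$ fixed. Then $W$ changes by at most $\theta(g_j-g_i)$. Any other move enabled at $x$ can be applied to $y$ as well, so it raises $W$ by at most $\kappa h$. By (1),

$$e^{-W(x)}Pe^W(x)\le s(1-\theta/2)+(1-s)e^{\kappa h}\le e^{\kappa h-p\theta/2}=e^{-\kappa}.\qquad\square$$

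## 4 Paths with Corrections: The Cost of a Passage

We now allow parts to be added or removed at a price. A *correction* is a transition $x\to x\pm e_i$ within $Z_+^L$. A *path* is a finite sequence of steps, each labelled as an enabled move or as a correction. A path without corrections is a *trajectory*.

Let $k_0=2Le^{C_0}+1$, and let $\epsilon$ be small. Give each move the weight $1-k_0\epsilon$ times its probability under $P$, and each correction the weight $\epsilon$. The resulting kernel $P_\epsilon$ has row sums at most $1-\epsilon$. The weight of a path is the product of the weights of its steps.

Let $G(x,y)=\sum_{t\geq 0}P_\epsilon^t(x,y)\le1/\epsilon$ be the total weight of the paths from $x$ to $y$. Define the *cost*

$$\ell(x,y):=-\log(\epsilon G(x,y))\ge0.$$

It satisfies

$$\ell(x,z)\le\ell(x,y)+\ell(y,z),\tag{3}$$

$$\ell(x,y)\le(1+|x-y|)\log(1/\epsilon),\tag{4}$$

$$\ell(x,y)\le-\log P^T(x,y)+K\epsilon T+\log(1/\epsilon).\tag{5}$$

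For (3), let $F$ be the weight of the paths from $x$ that visit $y$ only at their end. Then $G(x,y)=FG(y,y)\le F/\epsilon$, while $G(x,z)\ge FG(y,z)$. For (4) use only corrections, and for (5) use only moves.

We next show that a cheap path to a large state makes overflow likely in the uncorrected network. Let $f(x)$ be the probability of reaching $\{|y|\ge N\}$ before $0$, starting from $x$, with $f(0)=0$. Theorem 1 applies to $V=1+f/\beta_N$, with $B=2$ and $\gamma=0$. By the choice of $k_0$, the resulting $W$ satisfies

$$P_\epsilon e^W(x)\le(1-\epsilon)e^{W(x)}+e^{C_0}1(x=0).$$

Iterating, and using $P_\epsilon^t(0,0)\le(1-\epsilon)^t$, gives $\sum_yG(0,y)e^{W(y)}\le K/\epsilon^2$. Hence $W(y)\le\ell(0,y)+\log(K/\epsilon)$.

If $|y|\ge2N$, a minimizer defining $W(y)$ either has norm at least $N$, or is at distance at least $N$ from $y$. So $W(y)\ge\min\{\kappa\log(1/\beta_N),\theta N\}$. We have proved the next result.

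**Theorem 2** *If $\epsilon$ is small and $|y|\ge2N$, then*

$$\min\{N,\log(1/\beta_N)\}\le K\big(\ell(0,y)+\log(1/\epsilon)\big).$$

## 5 Splitting a Path and Scaling It Down

The steps of a path can be shared between two smaller copies of it, without changing the support at which any step is taken.

**Theorem 3** *Consider a path of $T\ge1$ steps from $x$ to $y$, and let $0\le\alpha\le1$. Its steps can be colored red and blue so that the following hold, with $J=KT^{1-1/(4L+2)}$.*

*(i) The color changes at most $J$ times.*

*(ii) The red steps, in order and with at most $J$ corrections added, form a path from $\lfloor\alpha x\rfloor$ to $\lfloor\alpha y\rfloor$. Each red step is taken at a state with the same support as in the original path.*

*(iii) The same holds for the blue steps, with $1-\alpha$ in place of $\alpha$.*

**Proof.** Let step $t$ lead from $x(t)$ to $x(t+1)$. For each buffer $i$, cut the sequence of steps at the times when $x_i(t)=0$. Call the pieces the *excursions* of buffer $i$.

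*The corrections needed for a given coloring.* Let $\chi_t$ be $1$ for red steps and $0$ for blue steps. For an excursion $E=[s,s')$ of buffer $i$, put

$$\operatorname{dev}(E):=\max_{s\le t\le s'}\Big|\sum_{s\le u<t}(\chi_u-\alpha)\big(x_i(u+1)-x_i(u)\big)\Big|\le|E|.$$

Call $E$ *free* if it has only one color and $x_i(s)=x_i(s')=0$.

We build the red path one coordinate at a time, making coordinate $i$ equal to $\lfloor\alpha x_i(t)\rfloor$ at the boundaries of its excursions. A free excursion needs no correction. On any other excursion, add $\lceil\operatorname{dev}(E)\rceil+2$ parts to buffer $i$. Do this at the start if $x_i(s)>0$, and just after step $s$ if $x_i(s)=0$. The coordinate then stays at least $1$ until the excursion ends, when we reset it to $\lfloor\alpha x_i(s')\rfloor$.

Every red step now sees its original support. An excursion that is not free uses at most $3\operatorname{dev}(E)+7$ corrections. The blue path is built in the same way, with the same deviations.

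Put $m=\lfloor T^{1/(2L+1)}\rfloor$. If $m=1$, then $T\le K$ and any coloring will do. So let $m\ge2$.

*A partition into blocks.* For $0\le k\le L$, call a step *$k$-regular* if none of the $L$ excursions containing it has length in $(m^{2k},m^{2k+2}]$. These $L+1$ intervals are disjoint, so every step is $k$-regular for some $k$.

For $k=L,L-1,\dots,0$ in turn, proceed as follows. Cut each maximal interval of steps not yet assigned to a block into windows of $m^{2k+1}$ steps, the last possibly shorter. In each window that has a $k$-regular step, form a *block of level $k$* running from the first such step to the last.

The blocks partition the steps. The number $w_k$ of windows at level $k$ satisfies $w_L\le2T/m^{2L+1}$ and $w_k\le T/m^{2k+1}+2w_{k+1}$. By induction,

$$w_k\le2T/m^{2k+1}.\tag{6}$$

Color the blocks independently, red with probability $\alpha$. There are at most $KT/m$ blocks, which gives (i).

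*The expected number of corrections.* An excursion containing no end step of a block is free. Let $E$ be any other excursion. Every block meeting $E$ then has an end step in $E$. If that block has level $k$, then $|E|\le m^{2k}$ or $|E|>m^{2k+2}$.

Call $E$ short if the first alternative holds for some block meeting it. By (6), the short excursions of one buffer have total length at most $\sum_k2w_km^{2k}\le KT/m$. Each uses at most $10|E|$ corrections.

If $E$ is not short, every block $B$ meeting it has length less than $|E|/m$. Doob's inequality, applied block by block, gives

$$\mathbb E[\operatorname{dev}(E)]\le\frac{|E|}{m}+2\Big(\sum_B|B\cap E|^2\Big)^{1/2}\le\frac{3|E|}{\sqrt m}.$$

Also $|E|>m$. Summing over excursions and buffers, the expected number of corrections is at most $KT/\sqrt m$. Some coloring meets this bound. $\square$

We translate this into an inequality for costs. Write $\ell=\ell(x,y)$ and $T=\lceil(\ell+1)/\epsilon\rceil$. The paths from $x$ to $y$ with more than $T$ steps have weight at most $(1-\epsilon)^T/\epsilon\le G(x,y)/2$.

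Split each remaining path by Theorem 3. Since supports are preserved, its weight is at most $\epsilon^{-2J}$ times the product of the weights of the red and blue paths. It can be recovered from those two paths, the coloring, and the positions of the added corrections. The last two items take at most $(KT)^{KJ}$ values. Since $T\ge1/\epsilon$, taking logarithms gives, with $c_1:=1/(4L+3)$,

$$\ell(\lfloor\alpha x\rfloor,\lfloor\alpha y\rfloor)+\ell(\lfloor(1-\alpha)x\rfloor,\lfloor(1-\alpha)y\rfloor)\le\ell+K\Big(\frac{\ell+1}{\epsilon}\Big)^{1-c_1}.\tag{7}$$

**Theorem 4** *Let $\epsilon$ be small, $\epsilon\le\rho\le1$, and let $n\ge R\ge R_\epsilon:=\epsilon^{-3/c_1}$ be real numbers. If $\ell(x,y)\le\rho n$, then*

$$\ell(\lfloor Rx/n\rfloor,\lfloor Ry/n\rfloor)\le5\rho R.$$

**Proof.** Let $n_k=2^{-k}n$ and $a_k=\ell(\lfloor2^{-k}x\rfloor,\lfloor2^{-k}y\rfloor)/n_k$. Let $k^*$ be the index with $R\le n_{k^*}<2R$.

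If $k\le k^*$ and $a_k\le2$, the error term in (7) for the $k$-th pair is at most $K\epsilon^2(R/n_k)^{c_1}n_k$. Taking $\alpha=1/2$,

$$a_{k+1}\le a_k+K\epsilon^2(R/n_k)^{c_1}.$$

The sum of these increments over $0\le k\le k^*$ is at most $K\epsilon^2\le\rho$. By induction, $a_k\le2$ throughout.

At $k=k^*$, apply (7) with $\alpha=R/n_{k^*}$ instead, and discard the second cost. The first is at most $2\rho n_{k^*}\le4\rho R$. By (3) and (4), correcting the rounding of the endpoints costs at most $K\log(1/\epsilon)\le\rho R$. $\square$

## 6 Enlarging a Trajectory: Prompt Parts

Adding a fraction $\delta$ to a population of size $n$ by corrections costs at least of order $\delta n$. We now do it for much less. A positive fraction of parts happen to be served instantly wherever they go. Such parts disturb no other part, and a small increase in their frequency has only a second order cost.

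**Theorem 5** *There is a computable integer $\nu\ge3$, depending only on $L$ and $p$, with the following property. Let $\eta$ be small with $1/\eta$ an integer, let $\delta=\eta^\nu$, let $n\ge\delta^{-5}$ be an integer, and let $\Delta=n/\eta^2$. Suppose that*

$$\mathbb P_u\{X_\Delta=v,\text{ and }|X_t|<n/\eta\text{ for all }t\le\Delta\}\ge e^{-\delta^4n}.\tag{8}$$

*Then there are a state $v'$ and a time $T\le2\Delta$ with*

$$|v'-(1+\delta)v|\le K\delta\eta n,\qquad P^T(u,v')\ge e^{-K\delta\eta n}.$$

**Proof.** Serve each buffer in first-in, first-out order, so that a trajectory determines the history of every part. A part is *in service* if it heads an active buffer.

Take $k=\lceil K\log(1/\eta)\rceil$ such that a part remains in the network after $k$ services with probability at most $\eta^4$, from any buffer. Choose an integer $\nu_0$, independent of $\eta$, such that

$$\zeta:=\eta^{\nu_0}\le\min\{p^k,\ \eta/(4(L+1)^k)\}.$$

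Set $\delta=\eta^3\zeta^2$, so that $\nu=2\nu_0+3$.

An *itinerary* is a possible sequence of at most $k$ moves of one part, beginning with its arrival and ending in a buffer. There are at most $(L+1)^k$ itineraries. A part is *$I$-prompt* if its first moves form the itinerary $I$ and, until it completes $I$, it makes the next step of the trajectory whenever it is in service. Its *mass* is the reciprocal of the product of the transition probabilities of those moves. The mass is at most $1/\zeta$.

*Three typical properties.* Consider the following properties of a trajectory of $\Delta$ steps from $u$.

(a) Divide the steps into $k$ periods of at least $\Delta/(2k)$ steps each. In a period, let $m_i$ count the moves out of $i$, and $m_{ij}$ the moves $(i,j)$. Then in every period $m_0\ge p\Delta/(2k)-n/\eta$, and $m_{ij}\ge pm_i-n/\eta$ for every move $(i,j)$.

By Azuma's inequality, each of these inequalities fails with probability at most $e^{-n/2}$.

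(b) At most $\eta n/2$ parts remain in the network after their $k$-th service.

At most $2n/\eta^2$ parts are involved, and their routes can be drawn independently in advance. By the Chernoff bound, (b) fails with probability at most $e^{-\eta n/4}$.

(c) For every $I$ and all $t<t'$, the $I$-prompt parts arriving strictly between steps $t$ and $t'$ have total mass at most $t'-t+\delta n$.

To bound the probability of failure, give each step between $t$ and $t'$ a unit stake. Bet it at fair odds that this step is the first move of $I$. After a win, attach the proceeds to the arriving part. Whenever that part is in service, bet them at fair odds that the next step is its next move in $I$, stopping when $I$ is complete. The total capital is a martingale with initial value at most $t'-t$ and increments at most $(L+1)/\zeta$ in size. Its final value dominates the mass in (c). By Azuma's inequality and a union bound, (c) fails with probability at most

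$$n^K\exp\Big(-\frac{\delta^2\eta^2\zeta^2n}{2(L+1)^2}\Big)\le n^Ke^{-\delta^3n}.$$

Since $n\ge\delta^{-5}$, the trajectories in (8) satisfying (a), (b) and (c) have probability at least $\frac12e^{-\delta^4n}$.

*Marking.* Take such a trajectory. Every buffer holds fewer than $n/\eta$ parts, so (a) gives $m_j\ge pm_i-2n/\eta$ for each move $(i,j)$ with $j\ne0$. Following a shortest route from $0$,

$$m_j\ge p^{L+1}\Delta/(2k)-(2L+1)n/\eta\ge n/\eta\qquad\text{for every buffer }j.$$

So each part present at the start of a period is served during that period. An initial part still present at the end has therefore been served at least $k$ times. By (b), all but $\eta n/2$ of the parts present at the end arrived during the trajectory and have made at most $k$ moves.

For each $j$ with $v_j\ge\eta n$, at least $2\zeta n$ of the parts finishing in buffer $j$ thus have one itinerary $I_j$ as their whole sequence of moves. Mark the first and last of them to arrive. Their arrival steps differ by some $S_j\ge\zeta n$.

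A *marking* consists of these itineraries and arrival steps. There are at most $n^K$ markings of trajectories of length at most $2\Delta$. Hence there is a set $A_0$ of our trajectories, all with the same marking, whose probability is at least $n^{-K}e^{-\delta^4n}$.

*Inserting one part.* Fix such a $j$, and a position between the arrivals of its two marked parts. There are at least $S_j$ positions. Insert there the arrival that begins $I_j$. From then on, whenever the new part is in service and has not completed $I_j$, insert its next move at once.

We check that this gives a trajectory. When the new part is not in service, it is either behind another part, or in a buffer pre-empted by a nonempty buffer of higher rank. In both cases, the active buffers and their heads are the same as without it. By the first-in, first-out order, the new part makes each move of $I_j$ after the first marked part and before the second. It therefore completes $I_j$, and then waits behind the first marked part until the end.

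By induction along the trajectory, the new part is never in service just before an original step. So each original step remains enabled, moves the same part, and has the same probability. The final state increases by $e_j$, and the new part is $I_j$-prompt. The old trajectory's probability equals the new one's multiplied by the mass of the new part.

Moreover, an old part that is $I$-prompt after the insertion was $I$-prompt before it, with the same mass. This is because the same parts are in service before each original step. Thus an insertion increases the total mass of the $I$-prompt parts arriving between any two marked parts by at most $1/\zeta$.

*Counting.* For each $j$ with $v_j\ge\eta n$, make $\lfloor\delta v_j\rfloor$ insertions, taking the buffers in a fixed order. There are at most $\delta n/\eta$ insertions in all. Let $A_l$ be the set of marked trajectories obtainable from $A_0$ by the first $l$ insertions, the marks staying with their parts. Let $q_l$ be the sum of the probabilities of its members.

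Suppose that insertion $l+1$ is for buffer $j$. A member of $A_l$ and a position determine a member of $A_{l+1}$ with a distinguished $I_j$-prompt part arriving between the marks. This map is injective, since deleting the part undoes it. By (c) and the bound on the increase in mass,

$$S_jq_l\le\Big(S_j+\delta n+\frac{l+1}{\zeta}\Big)q_{l+1}\le S_j(1+2\eta^2)q_{l+1}.$$

The last of the $q_l$ is therefore at least $e^{-2\delta\eta n}q_0$. Forgetting the marks loses at most a factor $n^K$. All the final trajectories have the same length $T\le\Delta+k\delta n/\eta\le2\Delta$, and end at

$$v'=v+\sum_{j:\,v_j\ge\eta n}\lfloor\delta v_j\rfloor e_j.$$

Finally, $|v'-(1+\delta)v|\le L(\delta\eta n+1)$. $\square$

## 7 A Small Overflow Probability Forces Contraction

**Theorem 6** *There are computable $c\in(0,1)$ and $N_0$, depending only on $L$ and $p$, with the following property. Suppose that $\beta_N<\exp(-N^{1-c})$ for some $N\ge N_0$. Then there are $a>0$ and integers $M,n_0$, computable from $L,p,N$, such that*

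$$\mathbb P_x\{|X_t|>|x|/2\text{ for all }t\le M|x|\}\le e^{-a|x|}\qquad\text{whenever }|x|\ge n_0.\tag{9}$$

**Proof.** Let $\nu'=3(4L+3)(2L+3)\nu$ and $c=1/(2\nu')$. Put

$$\eta=\frac1{\lfloor N^{1/\nu'}\rfloor},\quad\delta=\eta^\nu,\quad M=\delta^{-2L-1},\quad\epsilon=\delta^{2L+3},\quad a=\delta^5,\quad n_0=\frac{6N}\eta.$$

Taking $N_0$ large makes $\eta$ small. Note that $\delta^{-6}\le R_\epsilon=\eta^{-\nu'}\le N$, that $\epsilon M=\delta^2$, and that $\log(1/\epsilon)\le K\log(1/\eta)$.

Suppose that (9) fails at a state $x$ with $n=|x|\ge n_0$. We claim that there is a state $u$ with

$$|u|\ge n/2,\qquad\ell(0,u)\le K\eta\log(1/\eta)\,|u|.\tag{10}$$

A trajectory in the event of (9) either reaches the level $n/\eta$ by time $Mn$, or stays strictly between $n/2$ and $n/\eta$. In the second case, divide $[0,n/\eta)^L$ into at most $\delta^{-2L}$ cubes of side $\delta\eta n$. Since $\delta^{-2L}\Delta\le Mn$ for $\Delta=n/\eta^2$, the trajectory lies in the same cube at two multiples of $\Delta$ not exceeding $Mn$.

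There are at most $n^K$ choices for the times and states named below, and $n^{-K}e^{-an}\ge e^{-\delta^4n}$. So, for some fixed choice, one of the following two events has probability at least $e^{-\delta^4n}$.

*Growth:* $X_t=u$, where $t\le Mn$ and $|u|=n/\eta$.

Here (3), (4) and (5) give $\ell(0,u)\le\ell(0,x)+\ell(x,u)\le Kn\log(1/\eta)$, which is (10).

*Near return:* $X_s=u$, $X_{s'-\Delta}=u'$ and $X_{s'}=v$, where $s+\Delta\le s'\le Mn$ and $|u-v|\le L\delta\eta n$, and $n/2<|X_t|<n/\eta$ throughout.

By the Markov property, $P^{s'-s-\Delta}(u,u')\ge e^{-\delta^4n}$, and (8) holds for the pair $u',v$. Theorem 5 and (5) yield a state $v'$ with $\ell(u,v')\le K\delta\eta n$ and $|v'-(1+\delta)u|\le K\delta\eta n$. By (3) and (4),

$$\ell(u,\lfloor(1+\delta)u\rfloor)\le\rho|u|,\qquad\text{where }\rho=K\delta\eta\log(1/\eta)\in[\epsilon,1].$$

We now chain together scaled copies of this passage. Put $u_k=\lfloor(1+\delta)^{-k}u\rfloor$ and $R_k=(1+\delta)^{-k}|u|$. Theorem 4, with (4) for the rounding, gives

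$$\ell(u_k,u_{k-1})\le6\rho R_k\qquad\text{for all }k\ge1\text{ with }R_k\ge R_\epsilon.$$

For the last such $k$, we have $|u_k|\le2R_\epsilon\le\eta|u|$. Using (4) to reach this $u_k$ from $0$, and $\sum_{k\ge1}R_k=|u|/\delta$, we get

$$\ell(0,u)\le K\eta\log(1/\eta)|u|+6\rho|u|/\delta.$$

This again gives (10).

Now apply Theorem 4 to (10), with $R=3N$. The state $y=\lfloor3Nu/|u|\rfloor$ has $|y|\ge2N$ and $\ell(0,y)\le K\eta\log(1/\eta)N$. By Theorem 2,

$$\min\{N,\log(1/\beta_N)\}\le K\eta\log(1/\eta)N\le N^{1-c},$$

if $N_0$ is large enough. This contradicts the hypothesis. $\square$

## 8 The Equivalence of Performance and Stability

From now on, $c$ and $N_0$ are as in Theorem 6. The chain $\bar P$ can reach $0$ from every state, and $\bar P(0,0)>0$. We use two standard facts about such chains, from Meyn and Tweedie [23].

First, suppose that a finite function $V\ge1$ satisfies $\bar PV\le\varrho_0V+b\,1_{\{0\}}$, with $\varrho_0<1$ and $b<\infty$. Then $\pi$ exists, $\sum\pi(x)V(x)<\infty$, and (11) below holds (Theorems 15.0.1 and 16.0.1 there). Second, if $\bar P^t(0,0)$ converges geometrically to a positive limit, then the return time to $0$ has an exponential moment (Kendall's theorem, Theorem 15.1.1 there).

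**Theorem 7** *For every network of Section 2, the following are equivalent.*

*(i) $\pi$ exists, and $\sum_x\pi(x)e^{s|x|}<\infty$ for some $s>0$.*

*(ii) $\pi$ exists, and $\sum_x\pi(x)\exp(|x|^{1-c})<\infty$.*

*(iii) $\beta_N<\exp(-N^{1-c})$ for some $N\ge N_0$.*

*(iv) There is a Lipschitz function $W$ on $Z_+^L$ with $W(0)=0$, $W(x)\ge|x|$, and $\mathcal AW(x)\le-1$ for all $x\ne0$.*

*(v) $\pi$ exists, and there are $s,s'>0$, $\varrho<1$, $H<\infty$ and a function $V$ with $e^{s|x|}\le V(x)\le e^{s'|x|}$, such that*

$$\sum_y|\bar P^t(x,y)-\pi(y)|\,V(y)\le H\varrho^tV(x)\qquad\text{for all }x\in Z_+^L\text{ and }t\ge0.\tag{11}$$

*(vi) $\bar P^t(0,0)$ converges geometrically to a positive limit.*

**Proof.** Clearly (v) implies (i) and (vi), and (i) implies (ii).

A cycle of $\bar P$ from $0$ reaches level $N$ with probability at least $p\beta_N$. By the cycle formula for $\pi$,

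$$\pi\{|x|=N\}\ge p\,\pi(0)\beta_N.\tag{12}$$

Hence (ii) implies (iii). Such a cycle lasts at least $N$ steps, so (vi) also implies (iii), by Kendall's theorem.

Assume (iii), so that (9) holds. Put $b=a/(M+1)$, $\gamma=b/(4M)$ and $n_1=\max(n_0,\lceil4/b\rceil)$. From a state with $n=|x|\ge n_1$, let $S$ be the first time that $|X_t|\le n/2$, or $Mn$ if that is earlier. Since $|X_S|\le(M+1)n$,

$$\mathbb E_x[e^{\gamma S+b|X_S|}]\le e^{bn/4}\big(e^{bn/2}+e^{-an}e^{b(M+1)n}\big)\le e^{bn}.$$

Iterating, the hitting time $\tau_F$ of $F=\{|x|<n_1\}$ satisfies $\mathbb E_x[e^{\gamma\tau_F}]\le e^{b|x|}$ for all $x$.

From a state in $F$, let a *round* consist of $Ln_1$ steps, followed by the wait until the chain is in $F$. A round visits $0$ with probability at least $q=p^{Ln_1}$. Its length $U$ satisfies

$$\mathbb E[e^{\gamma U}]\le B_1:=e^{\gamma Ln_1+b(L+1)n_1}.$$

By Hölder's inequality,

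$$\mathbb E[e^{\gamma U/k};\ 0\text{ is not visited}]\le B_1^{1/k}(1-q)^{1-1/k}<1$$

for a computable integer $k$. Let $\tau$ be the hitting time of $0$. Summing over rounds,

$$V_0(x):=\mathbb E_x[e^{\gamma\tau/k}]\le B_2e^{b|x|}\quad\text{for all }x,\text{ with }B_2\text{ computable}.\tag{13}$$

We have $V_0(0)=1$, and $PV_0=e^{-\gamma/k}V_0$ off the origin. Theorem 1 and Jensen's inequality give a nonnegative Lipschitz function $W$ with $W(0)=0$ and $PW\le W-\kappa\gamma/k$ off the origin. Since $\Lambda\ge p$, a multiple of $W$ has $\mathcal AW\le-1$ there. This multiple dominates the mean emptying time under $\bar P$, which is at least $|x|$. So (iv) holds.

The step from (iv) to (v) is standard; see [5, 24]. Let $C\ge1$ be the Lipschitz constant of $W$. A move changes $W$ by at most $2C$, and $e^z\le1+z+z^2$ for $|z|\le1$. Hence

$$\mathcal Ae^{sW}(x)\le(-s+4C^2s^2)e^{sW(x)}\qquad\text{for }x\ne0\text{ and }0<s\le1/(4C^2).\tag{14}$$

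Take $s=1/(8C^2)$ and $V=e^{sW}$, and use the first fact quoted above. $\square$

We call a network with these properties *exponentially stable*. By (12), there is a gap in the possible steady-state tails. Either the tail is bounded by a decaying exponential, or

$$\pi\{|x|=N\}\ge p\,\pi(0)\exp(-N^{1-c})\qquad\text{for every }N\ge N_0.$$

## 9 Complete Finite Tests: The Overflow LP and the Truncated Drift LP

The *Overflow LP* has variables $z(x)\ge0$ for $0<|x|<N$, with $z(0):=1$:

$$\text{Max}\quad\sum_{|x|<N}\ \sum_{|y|=N}z(x)P(x,y)$$

subject to

$$z(y)\le\sum_{|x|<N}z(x)P(x,y)\qquad\text{for }0<|y|<N.$$

The restriction of $P$ to $\{0<|x|<N\}$ has spectral radius less than one. So the largest feasible $z$ counts the mean visits to each state before the chain empties or overflows, and the value of the LP is $\beta_N$. Its dual is a drift problem. It minimizes $Pf(0)$ over $f\ge0$, subject to $f(0)=0$, $f=1$ on level $N$, and $Pf\le f$ in between.

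One can also search for the function of Theorem 7(iv) on a finite set. This gives the *Truncated Drift LP*:

$$\text{Min}\quad C$$

subject to

$$W(0)=0,\qquad W(x)\ge|x|,\qquad|W(x)-W(y)|\le C|x-y|\qquad\text{for }|x|,|y|\le N,$$

$$\mathcal AW(x)\le-1\qquad\text{for }0<|x|<N.$$

Let $C_N$ be its value, taken as $+\infty$ if it is infeasible.

**Theorem 8** *Consider a network of Section 2.*

*(i) If it is exponentially stable, then $\sup_NC_N<\infty$, and $\beta_N$ decays exponentially.*

*(ii) If it is not, then $C_N>N^{c/2}/3$ and $\beta_N\ge\exp(-N^{1-c})$ for every $N\ge N_0$.*

*(iii) There is an algorithm which, given a network with rational rates, halts if and only if the network is exponentially stable. In that case it also computes the steady-state mean number of parts to any prescribed accuracy.*

**Proof.** Let $(C,W)$ be feasible for the Truncated Drift LP. Then $C\ge1$, and (14) holds for $0<|x|<N$. With $s=1/(4C^2)$, optional stopping gives $\beta_Ne^{sN}\le Pe^{sW}(0)\le e$. Thus

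$$\beta_N\le\exp\big(1-N/(4C_N^2)\big).\tag{15}$$

The function of Theorem 7(iv) is feasible for every $N$, which proves (i). If $C_N\le N^{c/2}/3$, then (15) gives $\beta_N<\exp(-N^{1-c})$. So (ii) follows from Theorem 7.

For (iii), compute the rational numbers $\beta_N$ for $N=N_0,N_0+1,\dots$, and stop when $\beta_N<3^{-\lceil N^{1-c}\rceil}$. By (i) and (ii), this happens exactly for the exponentially stable networks. The constants in (13) can then be computed. If $\tau^+$ is the return time to $0$, the mean number of parts is

$$\frac{\mathbb E_0\sum_{t<\tau^+}|X_t|/\Lambda(X_t)}{\mathbb E_0\sum_{t<\tau^+}1/\Lambda(X_t)}.$$

The denominator is at least $1$, and the terms at time $t$ are at most $(1+t)/p$. Hence (13) gives a computable, exponentially small bound on the error from truncating both sums at a fixed time. The truncated sums can be evaluated exactly. $\square$

## 10 Robustness, Copositivity and Fluid Limits

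We can now exclude the fragile behavior described in Theorems 10 and 17 of [6] for any priority network with an exponential tail.

**Theorem 9** *Suppose that a network of Section 2 has a steady-state distribution with an exponential moment.*

*(i) There is an $\epsilon_0>0$ with the following property. Every Markov process on $Z_+^L$ with jumps of the form $e_j-e_i$, whose jump rates differ from those of the network by at most $\epsilon_0$ in every state, is geometrically ergodic and has an exponential moment. This covers small changes in the arrival rates, service rates and routing, and small state-dependent changes in the allocation of machine capacity.*

*(ii) If $Q$ is a symmetric matrix for which $\mathcal A(x^TQx)$ is bounded above on $Z_+^L$, then $x^TQx\ge0$ for all $x\geq 0$. In particular, for a re-entrant line, every feasible solution of the Drift LP of [6] is copositive.*

*(iii) There is a $T_0<\infty$ such that every fluid limit, in the sense of Section 12 of [6], vanishes almost surely from time $T_0$ on.*

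**Proof.** Let $W$ be as in Theorem 7(iv), with Lipschitz constant $C$.

(i) Take $\epsilon_0=1/(4C(L+1)^2)$. The perturbed drift of $W$ is at most $-1/2$ off the origin, so the origin is reached from every state. After uniformizing the perturbed process, the argument from (iv) to (v) in Theorem 7 applies.

(ii) Let $b'\ge0$ bound the drift from above. By (14), the emptying time under $\bar P$ has an exponential moment, and its mean is at most $W(x)\le C|x|$. Stopping at that time gives $x^TQx\ge-b'C|x|$. Replace $x$ by $mx$ and let $m\to\infty$. This proves the claim for integer vectors, and hence for all $x\ge0$.

(iii) Choose $T_0$ with $\varrho^{T_0}e^{s'}\le1$. By (11), $\bar P^tV(x)$ is bounded uniformly over all $x$ and all $t\ge T_0|x|$. At such times the population, divided by $|x|$, tends to zero in mean square as $|x|\to\infty$. Fluid limits have continuous paths, so they vanish on $[T_0,\infty)$. $\square$

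## 11 Concluding Remarks

For Markovian networks under pre-emptive buffer priorities, the link between performance and stability sought in [6] is exact at the level of exponential moments. An exponential tail, a Lipschitz Lyapunov function and geometric convergence are equivalent, and one finite linear program witnesses them whenever they hold.

The results have clear limits. They do not characterize positive recurrence or finiteness of the first moment, and they do not show that boundedness of the quadratic Performance LP of [6] implies stability. The algorithm gives no answer for a network that is not exponentially stable. Our $c$ is tiny and our $N_0$ is enormous, so it would be valuable to find the best exponent and a test with usable constants. Finally, the priority rule enters Theorems 1 and 5 through the fact that a part not in service affects no other part. We do not know whether the equivalence extends to policies without this property, or to non-exponential service times.
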